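# Stochastic Nash Equilibrium Problems: A Short Proof of Exponential Convergence for Sample Average Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu and Zhang proved that, in a nonsmooth stochastic Nash equilibrium problem, sample average Nash-C-stationary points approach the set of weak Nash-C-stationary points with probability tending to one exponentially fast. They assume i.i.d. sampling, a compact set containing the estimators, H-calmness from above of the Clarke generalized derivatives, finite exponential moments for the Lipschitz and calmness moduli, and continuity of the expected generalized derivatives. This paper gives a short proof of their theorem which does not need the last assumption. The proof uses one descent direction at each nonstationary point, Markov's inequality and a finite cover. It needs no uniform law of large numbers and no sensitivity analysis. When the objective functions are jointly Borel measurable, the same proof allows H-calmness to be replaced by upper semicontinuity.

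**Key words.** Stochastic Nash equilibrium, sample average approximation, exponential convergence, Nash-C-stationary point.

## 1 Introduction

Let $X=X_1\times\cdots\times X_m$, where the strategy set $X_i\subset\mathbb R^{n_i}$ of player $i$ is nonempty, closed and convex. Write $x=(x_i,x_{-i})$, where $x_{-i}$ lists the strategies of the other players. A *stochastic Nash equilibrium* is a point $x^*\in X$ such that

$$x_i^*\in\arg\min_{x_i\in X_i}\mathbb E[v_i(x_i,x_{-i}^*,\xi)],\qquad i=1,\dots,m.\tag{1.1}$$

Here $\xi$ is a random vector with values in a Borel subset $\Xi$ of a Euclidean space. The cost $v_i$ is measurable in $\xi$ and locally Lipschitz in $x_i\in\mathbb R^{n_i}$, but need not be smooth or convex. Given an independent and identically distributed (i.i.d.) sample $\xi^1,\dots,\xi^N$ of $\xi$, the *sample average approximation* (SAA) of (1.1) asks for $x^N\in X$ such that

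$$x_i^N\in\arg\min_{x_i\in X_i}\frac1N\sum_{k=1}^N v_i(x_i,x_{-i}^N,\xi^k),\qquad i=1,\dots,m.\tag{1.2}$$

Without convexity one usually settles for stationary points of (1.2), and asks whether they approach stationary points of (1.1).

Almost sure convergence is well understood. It can be derived from the uniform law for enlarged set-valued mappings of Shapiro and Xu [14], or from the graphical law of Norkin and Wets [10]. Le [7] recently treated weakly convergent measures. For optimization problems, Milz [8] argues through upper limits of Clarke generalized derivatives.

Our subject is exponential convergence, which is the main result of Xu and Zhang [20, Theorem 4.4]. Their proof has three stages:

1. A uniform exponential law is established for H-calm random functions, building on Shapiro and Xu [15] and Ralph and Xu [11].
2. Hörmander's formula turns it into a uniform estimate for averaged generalized gradients.
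3. A perturbation lemma for generalized equations [19] transfers this estimate to the solutions.

Sun and Xu [16] extended the first stage to a larger class of discontinuous functions. Norkin and Wets [9] gave concentration inequalities for bounded random sets and mappings.

All three stages can be avoided. At a point that is not weakly stationary, some player has a feasible move whose generalized derivative has negative mean. An SAA stationary point nearby can exist only if one scalar sample average with negative mean is nonnegative. This is exponentially unlikely, and finitely many such neighborhoods suffice.

The covering device is due to Wald [18], and Huber [6] applied it to estimating equations. Its combination with Chernoff's bound [3] is classical in statistics; see Bahadur [1]. Shapiro and Homem-de-Mello [13] obtained exponential rates for convex programs from the signs of directional derivatives. What we add is the observation that this device applies directly to the equilibrium conditions, with the player and the move chosen separately on each neighborhood.

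The results are as follows. All of them concern a fixed compact subset of $X$, and assume that the generalized gradients have a bound with a finite exponential moment.

(a) Theorem 4.1 proves [20, Theorem 4.4] under its H-calmness and moment conditions. The continuity of the expected generalized derivatives assumed there is not needed.

(b) Theorem 4.2 replaces H-calmness by upper semicontinuity when the $v_i$ are jointly Borel measurable. Section 5 gives an example in which this matters.

(c) When the continuity assumption is restored, the same argument yields the uniform estimate [20, Theorem 4.3]. This is Proposition 4.1, which is not used elsewhere.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $B(z,r)$ for the closed ball with center $z$ and radius $r$. The distance from $x$ to a set $D$ is $d(x,D)$, with $d(x,\emptyset)=\infty$, and $\mathbb D(D_1,D_2):=\sup_{x\in D_1}d(x,D_2)$. The normal cone to a convex set $D$ at $x\in D$ is

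$$\mathcal N_D(x):=\{g:\ g^T(y-x)\le0\text{ for all }y\in D\}.$$

A statement holds "with probability at least $p$" if it holds on a measurable event of probability at least $p$.

### 2.1 Clarke generalized gradients and their expectation

The Clarke generalized derivative of $v_i$ with respect to $x_i$ is

$$v_i^\circ(x,\xi;u):=\limsup_{y\to x_i,\ t\downarrow0}\frac{v_i(y+tu,x_{-i},\xi)-v_i(y,x_{-i},\xi)}{t}.$$

By continuity in $x_i$, the upper limit may be taken over rational $t$ and rational $y-x_i$. Hence $v_i^\circ$ is measurable in $\xi$, and it is jointly Borel measurable whenever $v_i$ is.

The function $v_i^\circ(x,\xi;\cdot)$ is finite and sublinear. Its convex subdifferential at $u=0$ is the Clarke generalized gradient $\partial_{x_i}v_i(x,\xi)$, and

$$v_i^\circ(x,\xi;u)=\max\{g^Tu:\ g\in\partial_{x_i}v_i(x,\xi)\};\tag{2.3}$$

see [4, Section 2.1]. The expectation of a random set is the set of expectations of its integrable selections. We quote one textbook rule for it.

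**Proposition 2.1** ([4, Theorem 2.7.2], convex case) *Let $U\subset\mathbb R^n$ be open and convex. Let $h:U\times\Xi\to\mathbb R$ be integrable in $\xi$, and convex and Lipschitz in $u$ with an integrable modulus. Then $\partial_u\mathbb E[h(u,\xi)]=\mathbb E[\partial_uh(u,\xi)]$ for all $u\in U$.*

### 2.2 A scalar exponential bound

**Proposition 2.2** (Chernoff [3]) *Suppose that $\mathbb E[Y(\xi)]<0$ and $\mathbb E[e^{t|Y(\xi)|}]<\infty$ for some $t>0$. Then there is $\rho\in(0,1)$ such that*

$$\mathrm{Prob}\Big\{\sum_{k=1}^NY(\xi^k)\ge0\Big\}\le\rho^N\qquad\text{for all }N\ge1.$$

**Proof.** The function $M(t):=\mathbb E[e^{tY(\xi)}]$ is finite near $0$, with $M(0)=1$ and $M'(0)=\mathbb E[Y(\xi)]<0$. So $\rho:=M(t)<1$ for some $t>0$. Apply Markov's inequality to $\exp(t\sum_kY(\xi^k))$, whose mean is $\rho^N$. ∎

## 3 First order equilibrium conditions

Following [20], a point $x\in X$ is a *weak Nash-C-stationary point* of (1.1) if

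$$0\in\mathbb E[\partial_{x_i}v_i(x,\xi)]+\mathcal N_{X_i}(x_i),\qquad i=1,\dots,m,\tag{3.4}$$

and an *SAA Nash-C-stationary point* if

$$0\in\frac1N\sum_{k=1}^N\partial_{x_i}v_i(x,\xi^k)+\mathcal N_{X_i}(x_i),\qquad i=1,\dots,m.\tag{3.5}$$

Fix a nonempty compact set $\mathcal X\subset X$. Let $X^*$ and $S^N$ denote the sets of solutions in $\mathcal X$ of (3.4) and (3.5) respectively.

**Assumption 3.1** *For each $i$ there is an integrable function $\kappa_i$ such that $\|g\|\le\kappa_i(\xi)$ for all $x\in\mathcal X$, $\xi\in\Xi$ and $g\in\partial_{x_i}v_i(x,\xi)$.*

This is the Lipschitz condition of [20, Assumption 3.1(a)], in the form in which it is used there (see Remark 4.2). By (2.3), it makes $v_i^\circ(x,\xi;\cdot)$ Lipschitz with modulus $\kappa_i(\xi)$.

**Lemma 3.1** *Let Assumption 3.1 hold.*

(i) *If $x\in S^N$, then $\sum_{k=1}^Nv_i^\circ(x,\xi^k;y-x_i)\ge0$ for every $i$ and every $y\in X_i$.*

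(ii) *If $z\in\mathcal X\setminus X^*$, then $\mathbb E[v_i^\circ(z,\xi;y-z_i)]<0$ for some $i$ and some $y\in X_i$.*

**Proof.** Part (i). By (3.5), there are $g^k\in\partial_{x_i}v_i(x,\xi^k)$ with $\sum_k(g^k)^T(y-x_i)\ge0$. Now use (2.3).

Part (ii). Suppose not. Then, for each $i$, the finite convex function $h(u):=\mathbb E[v_i^\circ(z,\xi;u)]$ attains its minimum over $X_i-z_i$ at $u=0$. The optimality condition of convex programming [12, Theorem 27.4] gives $0\in\partial h(0)+\mathcal N_{X_i}(z_i)$. By Proposition 2.1, $\partial h(0)=\mathbb E[\partial_{x_i}v_i(z,\xi)]$. Thus $z\in X^*$, a contradiction. ∎

## 4 Convergence analysis

### 4.1 Exponential convergence

**Assumption 4.1** *For each $i$, $z\in\mathcal X$ and $u\in\mathbb R^{n_i}$, there are $\delta,\gamma>0$ and a measurable function $a\ge0$ with the following properties.*

(a) *(H-calmness from above) For almost every $\xi$,*
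$$v_i^\circ(x,\xi;u)\le v_i^\circ(z,\xi;u)+a(\xi)\|x-z\|^\gamma\qquad\text{for all }x\in\mathcal X\cap B(z,\delta).$$

(b) *$\mathbb E[e^{t(\kappa_i(\xi)+a(\xi))}]<\infty$ for some $t>0$.*

By positive homogeneity, it is enough to require this for $\|u\|\le1$.

**Theorem 4.1** *Let Assumptions 3.1 and 4.1 hold, and let $\epsilon>0$. There are $c,\beta>0$ such that, for every $N\ge1$, with probability at least $1-ce^{-\beta N}$ all points $x\in S^N$ satisfy $d(x,X^*)<\epsilon$.*

*In particular, if $x^N$ solves (3.5) and lies in $\mathcal X$ with probability one for $N>\bar N$, then*

$$\mathrm{Prob}\{d(x^N,X^*)\ge\epsilon\}\le ce^{-\beta N}\qquad\text{for all }N>\bar N.$$

**Proof.** The set $K:=\{x\in\mathcal X:\ d(x,X^*)\ge\epsilon\}$ is compact, and we may assume that it is nonempty. Fix $z\in K$. Take $i$ and $y$ from Lemma 3.1(ii), put $u:=y-z_i$, and for $0<r\le\delta$ define

$$Y_r(\xi):=v_i^\circ(z,\xi;u)+a(\xi)r^\gamma+\kappa_i(\xi)r.\tag{4.6}$$

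The first term has negative mean, so we can fix $r$ with $\mathbb E[Y_r(\xi)]<0$. By H-calmness and Lipschitz continuity in the direction, for almost every $\xi$,

$$v_i^\circ(x,\xi;w)\le Y_r(\xi)\qquad\text{for all }x\in\mathcal X\cap B(z,r)\text{ and }w\in B(u,r).\tag{4.7}$$

If $x\in S^N\cap B(z,r)$, then $y-x_i\in B(u,r)$. So, outside a null event, Lemma 3.1(i) and (4.7) give

$$0\le\sum_{k=1}^Nv_i^\circ(x,\xi^k;y-x_i)\le\sum_{k=1}^NY_r(\xi^k).$$

Since $|Y_r|$ is at most a constant multiple of $\kappa_i+a$, Proposition 2.2 applies. It shows that $S^N$ misses $B(z,r)$ with probability at least $1-\rho_z^N$, where $0<\rho_z<1$.

The interiors of finitely many of these balls, with centers $z^1,\dots,z^c$, cover $K$. Hence $S^N$ misses $K$ with probability at least $1-ce^{-\beta N}$, where $e^{-\beta}:=\max_j\rho_{z^j}$. ∎

**Remark 4.1** The second assertion is [20, Theorem 4.4], whose hypotheses are conditions (a)–(d) of [20, Theorem 4.3]. Condition (a) there is Assumption 3.1, and conditions (c) and (d) give Assumption 4.1. Condition (b), the continuity of $\mathbb E[v_i^\circ(\cdot,\xi;u)]$, has not been used. Nor have we assumed that $X^*$ is nonempty.

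**Remark 4.2** Assumption 3.1 holds if $v_i(\cdot,x_{-i},\xi)$ has Lipschitz modulus $\kappa_i(\xi)$ on a neighborhood of $X_i$. In [20] the modulus is stated on $X_i$, but the proofs use it to bound the generalized gradient, at boundary points too. That reading is necessary.

To see this, take one player, $X=[0,1]$ and $\mathcal X=\{0,1\}$. Let $v(x,\xi)=-x$ for $x\ge0$ and $v(x,\xi)=\xi x$ for $x<0$, where $\xi\ge-1$ has negative mean and a polynomial upper tail. The Lipschitz modulus on $X$ is $1$, and calmness and continuity on $\mathcal X$ are trivial. Since $\partial_xv(0,\xi)=[-1,\xi]$, we have $X^*=\{1\}$. Yet $0\in S^N$ whenever $\xi^1\ge N$, and this event is not exponentially rare.

### 4.2 Exponential convergence without H-calmness

H-calmness served only to produce the majorant in (4.7). A supremum does this equally well.

**Theorem 4.2** *Let Assumption 3.1 hold. Suppose that, for each $i$:*

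(a) *$v_i$ is Borel measurable jointly in $(x,\xi)$;*

(b) *for each $z\in\mathcal X$ and $u\in\mathbb R^{n_i}$, the function $v_i^\circ(\cdot,\xi;u)$ is upper semicontinuous at $z$ relative to $\mathcal X$ for almost every $\xi$;*

(c) *$\mathbb E[e^{t\kappa_i(\xi)}]<\infty$ for some $t>0$.*

*Then the conclusions of Theorem 4.1 hold.*

**Proof.** Replace (4.6) by

$$Y_r(\xi):=\sup_{x\in\mathcal X\cap B(z,r)}v_i^\circ(x,\xi;u)+\kappa_i(\xi)r.\tag{4.8}$$

The set of $\xi$ on which the supremum exceeds a given number is the projection of a Borel set. It is therefore measurable for the completed distribution of $\xi$ [2, Theorem III.23].

Clearly (4.7) holds, and $|Y_r|\le(\|u\|+r)\kappa_i$. By (b) and dominated convergence, $\mathbb E[Y_r(\xi)]\to\mathbb E[v_i^\circ(z,\xi;u)]$ as $r\downarrow0$. So $\mathbb E[Y_r(\xi)]<0$ for small $r$, and the rest of the proof of Theorem 4.1 is unchanged. ∎

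**Remark 4.3** Condition (b) is automatic for a single player [4, Proposition 2.1.1]. By (2.3) and Assumption 3.1, it also holds if $\partial_{x_i}v_i(\cdot,\xi)$ has closed graph, which is the hypothesis used in [20] for almost sure convergence. For bounded $\kappa_i$, Theorem 4.2 is close in spirit to the concentration results of [9], and we claim no priority in that case.

### 4.3 Uniform convergence of the generalized gradients

Tian and Royset [17, Corollary 1] construct a random 1-Lipschitz function of one variable whose averaged generalized gradients do not converge uniformly, even in the one-sided sense of $\mathbb D$. Their example satisfies the hypotheses of Theorem 4.2. That theorem therefore cannot be reached through the uniform estimate used in [20]. With the continuity assumption restored, the uniform estimate follows from our argument as well.

**Proposition 4.1** *Assume the hypotheses of Theorem 4.1 or those of Theorem 4.2. Suppose also that $\mathbb E[v_i^\circ(\cdot,\xi;u)]$ is continuous on $\mathcal X$ for all $i$ and $u$. For each $\epsilon>0$ there are $c,\beta>0$ such that, for every $N\ge1$, with probability at least $1-ce^{-\beta N}$,*

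$$\mathbb D\Big(\frac1N\sum_{k=1}^N\partial_{x_i}v_i(x,\xi^k),\ \mathbb E[\partial_{x_i}v_i(x,\xi)]\Big)\le\epsilon\qquad\text{for all }x\in\mathcal X\text{ and all }i.\tag{4.9}$$

**Proof.** It suffices to treat one $i$. The function $h(x,w):=\mathbb E[v_i^\circ(x,\xi;w)]$ is continuous in $x$ and uniformly Lipschitz in $w$, hence jointly continuous. By Proposition 2.1, $h(x,\cdot)$ is the support function of the compact convex set $\mathbb E[\partial_{x_i}v_i(x,\xi)]$. If (4.9) fails at $x$, separation and (2.3) give a unit vector $w$ with

$$\sum_{k=1}^N\big[v_i^\circ(x,\xi^k;w)-h(x,w)-\epsilon\big]\ge0.\tag{4.10}$$

Fix $z\in\mathcal X$ and a unit vector $u$, and define $Y_r$ by (4.6) or (4.8). Choose $r$ so small that $\mathbb E[Y_r(\xi)]<h(z,u)+\epsilon/2$, and that $h\ge h(z,u)-\epsilon/2$ on $(\mathcal X\cap B(z,r))\times B(u,r)$. By (4.7), on this set the $k$th term of (4.10) is almost surely at most $Y(\xi^k)$, where $Y:=Y_r-h(z,u)-\epsilon/2$ has negative mean. Apply Proposition 2.2 to $Y$, and cover the product of $\mathcal X$ and the unit sphere by finitely many such neighborhoods. ∎

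The deviation between two Cartesian products is at most the sum of the deviations between their factors. Thus Proposition 4.1 contains [20, Theorem 4.3].

## 5 Applications

Consider the electricity market with call options of [20, Section 6.1], with affine inverse demand. Generator $i$ chooses $q_i\in X_i=[0,\bar q_i]$. The price is $\xi-bQ$, where $b>0$ and $Q=\sum_jq_j$. The generator's loss is

$$v_i(q,\xi)=C_i(q_i)-q_i(\xi-bQ)+w_i\max(\xi-bQ-f,0).$$

Here $C_i:\mathbb R\to\mathbb R$ is a convex cost function, $w_i\ge0$ is the contracted quantity and $f$ is the strike price. Assume that $\mathbb E[e^{t|\xi|}]<\infty$ for some $t>0$, and take $\mathcal X=X$.

Each $v_i$ is jointly continuous and is convex in $q_i$. Hence $v_i^\circ(\cdot,\xi;u)$ is an infimum of continuous difference quotients, and so is upper semicontinuous. Assumption 3.1 holds with $\kappa_i(\xi)$ equal to $|\xi|$ plus a constant. By convexity and Proposition 2.1, $X^*$ and $S^N$ are the sets of equilibria of (1.1) and (1.2). Theorem 4.2 therefore gives exponential convergence of the SAA equilibria to the set of true equilibria. For a different treatment of convex games, see DeMiguel and Xu [5].

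Assumption 4.1, on the other hand, can fail in this model. Suppose that $w_i>0$. Take $z\in X$ with $z_i<\bar q_i$, and suppose that $\xi$ has a density bounded away from zero near $s:=f+b\sum_jz_j$. For $\xi$ slightly larger than $s$, increasing $z_i$ by $(\xi-s)/b$ reaches the kink of the option term, and so raises $v_i^\circ(\cdot,\xi;1)$ by at least $w_ib$. Any calmness modulus must then satisfy

$$a(\xi)\ge w_ib^{1+\gamma}(\xi-s)^{-\gamma}$$

for almost all such $\xi$, and it has no finite exponential moment. This happens in [20, Example 6.1], where the demand intercept is uniform on $[30,50]$ and $s$ is about $40$ at the equilibrium. That example is covered by Theorem 4.2.
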